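# DIMENSION-FREE BOUNDARY CALIBRATION OF VERIFIED TASK SETS

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that certifies a controller from a noisy parameter estimate must have small acceptance probability at every unsafe parameter. For a scalar Gaussian estimate, a margin of one standard error is known to place the worst case on the boundary of the verified set. We extend this reduction to a Gaussian estimate with known covariance in $d$ dimensions, when the verified set has $K\ge2$ disjoint compact convex components. A margin of $\sqrt{1+2\log(K/2)}$ standard errors suffices for every $d$, whereas an argument that excludes unsafe local maxima can need $\sqrt{K/2}$. At risk level 5%, a margin of 1.52 makes a boundary check sufficient for all $d$ and $K$. For levels $\delta\le0.05$, the smallest margin that works for all such sets and rules has square of order $\min\{d,\log K,\log(1/\delta)\}$. The margin needed at all levels simultaneously is determined exactly when $d\le3$ or $K\le4$. When $d\ge K-1$, its square is $2\log(K/2)+O(K^{-1}\log K)$. For overlapping convex pieces with unequal radii, we give a necessary and sufficient condition on the radii.

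## 1 Introduction

Checking a test on the boundary of its null hypothesis does not in general establish its size. If an unsafe parameter lies between several safe regions, each region contributes to the chance of a false certificate. The total can peak away from all of their boundaries.

Anonymous (2026) excludes this possibility for one parameter. Theorem 1 of that paper treats a union of safe intervals, and shows that the worst unsafe risk occurs at an endpoint if accepted observations stay one standard error inside. The same paper gives a planar counterexample. For vector parameters it covers the entire unsafe set with a net.

This paper determines what replaces one standard error when there are several parameters. A first answer comes from Gaussian mixtures, whose modes lie within $\sqrt d$ standard deviations of a centre (Zickert & Yarman, 2022). Separation between centres improves this estimate (Nguyen, 2026), and leads to a sufficient margin of $\sqrt{\min\{K,d+1\}/2}$. For 1000 components in high dimension, that is more than 22 standard errors. Below it, unsafe local maxima do exist.

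Our contribution is to show that these maxima are harmless at much smaller margins. With 1000 components and a margin of 3.67, none can exceed the boundary risk. With any number of components and a margin of 1.52, none can exceed both the boundary risk and 5%. The latter margin is smaller than the one-sided critical value 1.645. Explicit constructions show that the dependence on dimension, component count and level has the right order.

**Scope.** The estimate is unbiased and Gaussian with known covariance, and the task and rule are fixed before it is observed. Components are disjoint, compact and convex, except in Section 3.3. The lower bounds concern all rules with a given margin, including those that accept only part of an eroded component. For $d\ge2$ the boundary is a continuum, and our finite check has a cost exponential in $d$. We report no experiments.

## 2 The multivariate certification problem

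After whitening, the estimate is $Y\sim N(\theta,I_d)$, so distances are measured in standard errors. Write $B$ for the closed unit ball, $\gamma$ for standard Gaussian measure, and $\phi,\Phi$ for the standard normal density and distribution function. Logarithms are natural.

A *configuration with margin* $z>0$ consists of pairwise disjoint nonempty compact convex sets $S_1,\dots,S_K\subset\mathbb R^d$ and Borel sets $A_i$ such that

$$A_i+zB\subseteq S_i,\qquad i=1,\dots,K. \tag{1}$$

The verified set is $S=\bigcup_iS_i$, and the rule certifies when $Y\in A=\bigcup_iA_i$. Unequal radii are covered by taking $z$ to be the smallest. Put

$$p(\theta)=\mathbb P_\theta\{Y\in A\},\qquad R=\sup_{\theta\notin S}p(\theta),\qquad R_\partial=\max_{b\in\partial S}p(b). \tag{2}$$

Continuity gives $R\ge R_\partial$. If the task succeeds throughout $S$, then $R$ bounds the probability of a false certificate.

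We use two notions of radius floor. Both refer to all configurations in $\mathbb R^d$ with at most $K$ components and margin $z$.

- The *exact floor* $z_*(d,K)$ is the infimum of those $z$ for which $R=R_\partial$ always holds.
- The *level floor* $z_*(d,K,\delta)$ is the infimum of those $z$ for which $R_\partial\le\delta$ always implies $R\le\delta$.

Clearly $z_*(d,K,\delta)\le z_*(d,K)$. Throughout, $K\ge2$ unless stated otherwise.

## 3 Boundary calibration in any dimension

For $z\ge1$, define

$$\nu(z)=\max\{2z^2,\ e^{z^2/2-1/4}\},\qquad \eta(z)=\nu(z)\,\Phi\big(\Phi^{-1}(1/\nu(z))-z\big). \tag{3}$$

**Theorem 1 (Dimension-free boundary reduction).** *Consider a configuration in $\mathbb R^d$ with at most $K$ components and margin $z$.*

*(a) If $z^2\ge1+2\log(K/2)$, then $R=R_\partial$.*

*(b) If $z^2\ge\frac12\min\{K,d+1\}$, then $R=R_\partial$.*

*(c) If $z\ge1$, then $R\le\max\{R_\partial,\eta(z)\}$. In particular, $R=R_\partial$ whenever $R_\partial\ge\eta(z)$.*

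For $d=1$, part (b) is the scalar theorem of Anonymous (2026). Parts (a) and (c) are the main new statements.

**The mechanism.** Suppose the worst unsafe parameter is off the boundary, and place it at the origin. Conditional on acceptance, component $i$ has some probability $w_i$ and mean $x_i$. Stationarity gives $\sum_iw_ix_i=0$, so the vectors $x_i$ cannot be very negatively correlated on average.

The segment from $x_i$ to $x_j$ crosses $\partial S$, where the risk is smaller than at the origin. This forces

$$\langle x_i,x_j\rangle<\log\frac1{4w_iw_j}-z^2 .$$

The two facts are compatible only if the weights are spread over about $e^{z^2/2}$ components, which gives (a). Gaussian isoperimetry then shows that so many disjoint components lose most of their probability under erosion, which gives (c). Appendix A contains the proofs.

### 3.1 A floor below the one-sided critical value

**Corollary 2 (One margin for all dimensions and component counts).** *For every $0<\delta\le0.05$,*

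$$\sup_{d,K}z_*(d,K,\delta)<\Phi^{-1}(1-\delta).$$

*As $\delta\to0$, the left side is at most $(3^{-1/2}+o(1))\,\Phi^{-1}(1-\delta)$.*

Table 1: With the stated margin, $R_\partial\le\delta$ implies $R\le\delta$ for every configuration.

| Level $\delta$ | Sufficient margin | $\Phi^{-1}(1-\delta)$ | $\Phi^{-1}(1-\delta/2)$ |
|---|---|---|---|
| 0.05 | 1.52 | 1.64 | 1.96 |
| 0.01 | 1.91 | 2.33 | 2.58 |
| 0.001 | 2.37 | 3.09 | 3.29 |

The last column matters because every configuration satisfies $R\le2\Phi(-z)$ (Appendix A.4). A margin of $\Phi^{-1}(1-\delta/2)$ therefore needs no check at all, and calibration is useful only below it. At a fixed level, parts (a) and (b) enter that range only when $K$ or $d$ is small. Part (c) enters it for all $d$ and $K$ when $\delta\le0.05$.

### 3.2 How much margin is necessary

For an integer $m\ge2$, let

$$\Lambda(m)=\begin{cases}m/2,&m\le4,\\[2pt] \dfrac{2(m-2)}{m-4}\log\dfrac{m-2}{2},&m\ge5.\end{cases} \tag{4}$$

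**Theorem 3 (Size of the floor).** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge1$ and $K\ge2$.*

*(a) We have $z_*(d,K)^2\ge\Lambda(\min\{K,d+1\})$. Consequently, if $d\le3$ or $K\le4$, then*

$$z_*(d,K)^2=\tfrac12\min\{K,d+1\}.$$

*(b) If $d\ge K-1$, then*

$$0\le z_*(d,K)^2-2\log(K/2)\le\min\{1,\ CK^{-1}\log K\}.$$

*(c) If $0<\delta\le0.05$ and $M=\min\{d,\log K,\log(1/\delta)\}$, then*

$$cM\le z_*(d,K,\delta)^2\le2M.$$

The lower bounds in (a) and (b) place small acceptance regions at the vertices of a regular simplex. The lower bound in (c) uses many nearly orthogonal balls. Appendix B gives both constructions. We have not optimized $c$.

Table 2: Bounds on the exact floor for $d\ge K-1$, rounded outward. The last row is the margin needed to exclude unsafe local maxima.

| $K$ | 2 | 3 | 4 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|---|
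| Lower bound | 1 | $\sqrt{3/2}$ | $\sqrt2$ | 1.55 | 1.92 | 2.81 | 3.52 |
| Upper bound | 1 | $\sqrt{3/2}$ | $\sqrt2$ | 1.59 | 2.06 | 2.98 | 3.67 |
| $\sqrt{K/2}$ | 1 | $\sqrt{3/2}$ | $\sqrt2$ | 1.59 | 2.24 | 7.08 | 22.37 |

### 3.3 Overlapping pieces and unequal radii

A verified set may have nonconvex components. One can then build the rule from convex pieces whose safety neighbourhoods overlap. This case has an exact answer.

**Theorem 4 (Exact condition on the radii).** *Fix $d,K\ge1$ and radii $0<z_1\le\dots\le z_K$. The following are equivalent.*

*(i) The identity $R=R_\partial$ holds for every nonempty compact $S\subset\mathbb R^d$, all compact convex sets $E_i$ (possibly empty) with $E_i+z_iB\subseteq S$, and every Borel set $A\subseteq\bigcup_iE_i$.*

*(ii) The radii satisfy*

$$\sum_{i=1}^{\min\{K,d+1\}}\frac1{1+z_i^2}\le1. \tag{5}$$

For $d=1$ and $K\ge2$, condition (5) reads $z_1z_2\ge1$. This weakens the earlier scalar hypothesis $\min_iz_i\ge1$. For example, one interval may use radius $1/2$ if the others use radius at least 2.

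For equal radii, (5) reads $z^2\ge\min\{K-1,d\}$. Thus the logarithmic floor in Theorem 1 depends on having disjoint convex components.

## 4 From a boundary maximum to a finite check

When the components are polytopes, finitely many evaluations determine $R_\partial$ to any relative accuracy.

**Proposition 5 (Finite boundary certificate).** *Suppose $\partial S$ is a finite union of polytopes, each contained in a ball of radius $\rho$. Let $V$ be the set of their vertices. Then*

$$\max_{v\in V}p(v)\le R_\partial\le e^{\rho^2/2}\max_{v\in V}p(v). \tag{6}$$

For $d=1$ we may take $\rho=0$, which recovers the exact endpoint formula.

For $d\ge2$, suppose that in whitened coordinates all $S_i$ and $A_i$ are axis-parallel boxes with sides at most $L$. A grid of spacing at most $\Delta=\sqrt{8\epsilon/(d-1)}$ on each facet gives the factor $e^\epsilon$ in (6). It requires at most

$$4d^2K^2\big(\lceil L/\Delta\rceil+1\big)^{d-1}$$

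evaluations of $\Phi$. Under Theorem 1(a) or (b), this determines $R$ within the factor $e^\epsilon$. If instead $z\ge1$ and $\eta(z)\le\delta$, the inequality $e^\epsilon\max_Vp\le\delta$ certifies $R\le\delta$.

For fixed geometry, the number of grid points is $O(\epsilon^{-(d-1)/2})$. The additive net bound of Anonymous (2026, Appendix D.2) needs order $(\epsilon\delta)^{-d}$ points for error $\epsilon\delta$, although it requires neither convexity nor a margin.

## 5 Related work and attribution

**Calibration and equivalence testing.** The problem and the scalar boundary theorem are due to Anonymous (2026). A single safe interval is the setting of classical equivalence testing (Schuirmann, 1987; Berger & Hsu, 1996; Romano, 2005). Boulaguiem et al. (2024) adjust the size of a multivariate equivalence test with one rectangular region. Our question arises when several regions contribute at the same unsafe parameter.

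**Modes of Gaussian mixtures.** The first- and second-order conditions at a mode are standard. Their trace gives the $\sqrt d$ bound (Regev & Vijayaraghavan, 2017, Lemma 6.5; Zickert & Yarman, 2022).

The closest work is Nguyen (2026, Sections 2.1 and 2.4). With $q=\min\{d,K-1\}$, that paper places every mode within $\sqrt q$ of a centre. Its argument improves this distance to less than one when squared separations exceed $2(q+1)$. Applied to the conditional means $x_i$, these arguments give Theorem 1(b) and the equal-radius sufficiency in Theorem 4. We claim no novelty for the inequalities behind those two statements. Theorem 1(a) and (c) apply where unsafe modes exist, and bound their height.

Central modes of simplex mixtures were studied by Carreira-Perpiñán & Williams (2003) and Edelsbrunner et al. (2013). Our lower bound needs the additional fact that this mode dominates all walls between the components. Its reduction to two coordinate values follows the usual analysis of the mean-field Potts model (Ellis & Wang, 1990).

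**Gaussian inequalities.** We use Gaussian isoperimetry (Sudakov & Tsirelson, 1974; Borell, 1975), the Kearns–Saul inequality (Kearns & Saul, 1998; Berend & Kontorovich, 2013), and Sampford's (1953) bounds on the normal hazard rate. Applying isoperimetry to each cell of a partition is an established device; see Schechtman (2012). Proposition 5 uses only the convexity of a log-Laplace transform.

## 6 Conclusion

Boundary calibration extends to vector Gaussian estimates when the verified components are disjoint and convex. The required squared margin grows at most logarithmically with the number of components. At levels up to 5%, the required margin stays below the one-sided critical value in every dimension.

Two exact constants remain open. We do not know whether $z_*(d,K)^2=\Lambda(K)$ for $K\ge5$ and $d\ge K-1$. We also do not know the best constant in place of $3^{-1/2}$ in Corollary 2.

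## A Proofs of the upper bounds

### A.1 Structure of an interior maximum

The first lemma uses the general setting of Theorem 4. Theorem 1 is the case $z_i=z$ and $E_i=\{y:y+zB\subseteq S_i\}$. These sets $E_i$ are compact, convex and disjoint, and $A\cap E_i=A_i$.

**Lemma 6.** *Let $S$ be compact, let $E_i$ be compact convex sets with $E_i+z_iB\subseteq S$, and let $A\subseteq\bigcup_iE_i$ be Borel. Suppose $R>R_\partial$. After a translation, $0\notin S$ and $p(0)=R$. There are then positive weights $w_i$ summing to one and points $x_i\in E_i$, indexed by a subset of $\{1,\dots,K\}$, such that*

$$|x_i|>z_i,\qquad \sum_iw_ix_i=0,\qquad \sum_iw_ix_ix_i^\top\preceq I_d, \tag{7}$$

$$F(t):=\sum_iw_i\,e^{\langle t,x_i\rangle-|t|^2/2}<1\qquad\text{for all }t\in\partial S. \tag{8}$$

*If the $E_i$ are disjoint, then $w_i=\gamma(A\cap E_i)/R$.*

*Proof.* The function $p$ is smooth and tends to zero at infinity. It therefore attains the value $R>0$ on the closure of $S^c$. Since $R>R_\partial$, the maximizer lies in the open set $S^c$. Move it to the origin.

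Let $X$ have law $\gamma$ conditioned on $A$. Then

$$p(t)/p(0)=\mathbb E\,e^{\langle t,X\rangle-|t|^2/2}.$$

The origin is a local maximum, so $\mathbb EX=0$ and $\mathbb EXX^\top\preceq I_d$.

Assign each point of $A$ to the first $E_i$ that contains it, and discard classes of probability zero. Let $w_i$ be the probability that $X$ lies in class $i$, and let $x_i$ be its conditional mean there. Convexity gives $x_i\in E_i$. The closed ball $x_i+z_iB$ lies in $S$ and so misses the origin, which gives $|x_i|>z_i$.

The rest of (7) follows by conditioning. Conditional Jensen gives $F(t)\le p(t)/p(0)$, which is at most $R_\partial/R<1$ on $\partial S$. ∎

At least two indices are present, since the $x_i$ are nonzero and have weighted mean zero.

Given reals $u_i$, put $v=\sum_iu_ix_i$ and $\bar u=\sum_iu_i$. By (7) and Cauchy–Schwarz,

$$|v|^2=\sum_i(u_i-\bar uw_i)\langle x_i,v\rangle\le\Big(\sum_i\frac{u_i^2}{w_i}-\bar u^2\Big)^{1/2}|v|.$$

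Two choices of $u$ give

$$|x_i|^2\le\frac1{w_i}-1,\qquad |x_i-x_j|^2\le\frac1{w_i}+\frac1{w_j}\quad(i\ne j). \tag{9}$$

For the proof of Theorem 1, assume that $R>R_\partial$ and use this notation. The closed balls $x_i+zB\subseteq S_i$ are disjoint, so $|x_i-x_j|>2z$. By (7) and (9),

$$w_i<\frac1{1+z^2}\le\frac1{2z}. \tag{10}$$

### A.2 Proof of Theorem 1(a)

Let $\rho_i=\operatorname{dist}(x_i,\partial S_i)\ge z$. We first show that

$$\langle x_i,x_j\rangle+z\rho_i<\log\frac1{4w_iw_j}\qquad(i\ne j). \tag{11}$$

Let $b$ be the last point of $S_i$ on the segment from $x_i$ to $x_j$. The components are compact and disjoint, so $b\in\partial S_i\subseteq\partial S$ and $b\notin S_j$. Hence $|b-x_i|\ge\rho_i$ and $|b-x_j|>z$. Because $b$ lies on the segment,

$$\langle b,x_i+x_j\rangle-|b|^2=\langle x_i,x_j\rangle+|b-x_i|\,|b-x_j|.$$

Keep two terms in (8) and apply the arithmetic–geometric mean inequality:

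$$1>F(b)^2\ge4w_iw_j\exp\big(\langle b,x_i+x_j\rangle-|b|^2\big).$$

This proves (11).

Now let $i$ have the largest weight, and write $w=w_i\ge1/K$. Average (11) over $j\ne i$ with weights $w_j/(1-w)$. On the left, use $\sum_{j\ne i}w_j\langle x_i,x_j\rangle=-w|x_i|^2$. On the right, concavity of the logarithm gives

$$\sum_{j\ne i}\frac{w_j}{1-w}\log\frac1{w_j}\le\log\frac{K-1}{1-w}.$$

We obtain

$$z^2\le z\rho_i<\tau+\log\frac{K-1}{4w(1-w)},\qquad \tau:=\frac{w|x_i|^2}{1-w}\le1, \tag{12}$$

where the bound on $\tau$ comes from (9).

The hypothesis of (a) implies $z\ge1$, so $1/K\le w<1/2$ by (10). Then $w(1-w)\ge(K-1)/K^2$, and (12) yields

$$z^2\le z\rho_i<\tau+2\log(K/2)\le1+2\log(K/2). \tag{13}$$

This contradicts the hypothesis. ∎

### A.3 Proof of Theorem 1(b)

Put $n=2z^2$ and $Q=\sum_iw_i^2$. We claim that

$$Q<1/n. \tag{14}$$

Let $w$ again be the largest weight. If $w<1/n$, then $Q\le w<1/n$.

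Suppose $w\ge1/n$. By (9), every other weight satisfies $1/w+1/w_j>2n$, that is, $w_j<w/(2nw-1)$. Therefore

$$Q<w^2+\frac{w(1-w)}{2nw-1}=\frac1n-\frac{(nw-1)(1-2nw^2)}{n(2nw-1)}.$$

By (10), $2nw^2=4z^2w^2<1$. The subtracted term is nonnegative, which proves (14).

Since $Q\ge1/K$, we get $2z^2<K$. Taking the trace in (7) gives

$$d\ge\sum_iw_i|x_i|^2=\frac12\sum_{i,j}w_iw_j|x_i-x_j|^2>2z^2(1-Q)>2z^2-1.$$

Thus $2z^2<\min\{K,d+1\}$, contrary to the hypothesis of (b). ∎

### A.4 Proof of Theorem 1(c)

Let $z\ge1$. We must show that $R\le\eta(z)$. We use two published results.

- *Gaussian isoperimetry* (Sudakov & Tsirelson, 1974; Borell, 1975). For Borel $E$, we have $\gamma(E+zB)\ge T(\gamma(E))$, where $T(v)=\Phi(\Phi^{-1}(v)+z)$.
- *The normal hazard rate* (Sampford, 1953). The function $h(u)=\phi(u)/\Phi(-u)$ is convex and satisfies $0<h'<1$.

Direct differentiation gives $h'=h(h-u)$.

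**Step 1: the weights have large entropy.** Let $H=\sum_iw_i\log(1/w_i)$. Jensen's inequality and (14) give $H\ge-\log Q>\log(2z^2)$.

For a second bound, note that (7) and (9) give

$$\sum_{i\ne j}w_iw_j\langle x_i,x_j\rangle=-\sum_iw_i^2|x_i|^2\ge-(1-Q).$$

Multiply (11) by $w_iw_j$ and sum over $i\ne j$:

$$(1-Q)(z^2+\log4-1)<2\sum_iw_i(1-w_i)\log\frac1{w_i}\le2H.$$

Since $\log4>1$ and $Qz^2<1/2$, it follows that $2H>z^2-1/2$. Together the two bounds give

$$H\ge\log\nu(z)\ge\log2. \tag{15}$$

**Step 2: the components compete for probability.** We have $\gamma(A_i)=Rw_i$, and the sets $S_i\supseteq A_i+zB$ are disjoint. Isoperimetry gives

$$1\ge\sum_iT(Rw_i)=\sum_iw_i\,G\big(\log(1/w_i)\big),\qquad G(\lambda):=e^\lambda\,T(Re^{-\lambda}). \tag{16}$$

**Step 3: $G$ is increasing and convex on $[\log2,\infty)$.** Define $u=u(\lambda)$ by $\Phi(-u)=e^{-\lambda}$. Then $u\ge0$ on this range, $u'=1/h(u)$, and $T'(e^{-\lambda})=e^{zu-z^2/2}$. The function $e^{zu}$ is increasing in $\lambda$, and

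$$\frac{d^2}{d\lambda^2}e^{zu}=\frac{z\,e^{zu}}{h(u)^2}\big(z-(h(u)-u)\big).$$

Because $h'<1$, we have $h(u)-u\le h(0)=\sqrt{2/\pi}<z$. Hence $\lambda\mapsto T'(e^{-\lambda})$ is increasing and convex on $[\log2,\infty)$. The claim follows from $R\le1$ and

$$G(\lambda)=R\int_0^1T'(Rs\,e^{-\lambda})\,ds.$$

**Step 4.** By (10), each $\log(1/w_i)$ exceeds $\log2$. Jensen's inequality in (16), followed by (15), gives

$$1\ge G(H)\ge G(\log\nu)=\nu\,T(R/\nu),\qquad \nu=\nu(z).$$

Inverting $T$ gives $R\le\eta(z)$. ∎

**The bound without a boundary check.** In any configuration, put an arbitrary unsafe parameter at the origin. Each $S_i$ is convex and misses the origin, so $\gamma(S_i)\le1/2$. Since $T'$ is decreasing, $T^{-1}$ is convex, with $T^{-1}(0)=0$ and $T^{-1}(1/2)=\Phi(-z)$. Thus

$$\gamma(A_i)\le T^{-1}(\gamma(S_i))\le2\gamma(S_i)\Phi(-z).$$

Summing over $i$ gives $R\le2\Phi(-z)$.

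### A.5 Proof of Corollary 2 and Table 1

By Theorem 1(c), $z_*(d,K,\delta)\le z$ whenever $z\ge1$ and $\eta(z)\le\delta$. Put $a(z)=-\Phi^{-1}(1/\nu(z))$, which is nonnegative and increasing in $z$. Then $\eta(z)=\nu(z)\Phi(-a(z)-z)$. Table 1 follows from these values of the normal distribution function.

| $z$ | $\nu(z)$ | $a(z)$ exceeds | Upper bound on $\eta(z)$ |
|---|---|---|---|
| 1.52 | 4.6208 | 0.78 | $\nu\,\Phi(-2.30)<0.0496$ |
| 1.91 | 7.2962 | 1.09 | $\nu\,\Phi(-3.00)<0.0099$ |
| 2.37 | $12.915\ldots$ | 1.42 | $\nu\,\Phi(-3.79)<0.00098$ |

Convexity of $h$ gives $h'\ge h'(0)=2/\pi$ on $[0,\infty)$. Writing $a=a(z)$, we get

$$\eta(z)=\frac{\Phi(-a-z)}{\Phi(-a)}=\exp\Big(-\int_0^zh(a+t)\,dt\Big)\le2\Phi(-z)\,e^{-2az/\pi}.$$

For $z\ge1.52$ we have $2az/\pi>0.75>\log2$, so $\eta(z)<\Phi(-z)$. If $\delta\le0.05$, this applies at $z=\Phi^{-1}(1-\delta)$ and gives $\eta(z)<\delta$. By continuity of $\eta$, a slightly smaller margin also suffices.

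As $z\to\infty$, we have $\log\nu(z)\sim z^2/2$ and $a(z)\sim z$. Hence $\log\eta(z)\sim-3z^2/2$. The second assertion follows because $\Phi^{-1}(1-\delta)^2\sim2\log(1/\delta)$. ∎

### A.6 The upper bounds in Theorem 3

The upper bound in (a) is Theorem 1(b). For (c), combine Theorem 1(a), Theorem 1(b) and Corollary 2 with

$$1+2\log(K/2)\le2\log K,\qquad \tfrac12(d+1)\le2d,\qquad \Phi^{-1}(1-\delta)^2\le2\log(1/\delta).$$

In (b), the bound by 1 is Theorem 1(a). After enlarging $C$, it suffices to prove the other bound for $K\ge4$. Put $L=2\log(K/2)>1$, and suppose that $R>R_\partial$ and $z^2\ge L$. We bound the quantity $\tau$ in (13).

Since $w<1/2$, inequality (12) gives

$$L<1+\log\frac K{2w}=1+L+\log\frac2{Kw}.$$

Hence $w<2e/K$. Also, (13) gives $\rho_i<(1+L)/\sqrt L$.

Apply (8) at a point of $\partial S_i$ nearest to $x_i$, keeping only the $i$th term. This gives $w\,e^{(|x_i|^2-\rho_i^2)/2}<1$, and so

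$$|x_i|^2<\rho_i^2+2\log K=O(\log K).$$

Therefore $\tau\le2w|x_i|^2=O(K^{-1}\log K)$, with an absolute constant. By (13), $z^2<L+O(K^{-1}\log K)$. ∎

## B Configurations that defeat the boundary check

### B.1 The regular simplex

Let $m=\min\{K,d+1\}$. Identify $V_0=\{t\in\mathbb R^m:\sum_it_i=0\}$ with a subspace of $\mathbb R^d$. For $a>0$, put

$$x_i=a\big(e_i-\tfrac1m\mathbf 1\big),\qquad F_a(t)=\frac1m\sum_{i=1}^me^{\langle t,x_i\rangle-|t|^2/2}.$$

Let $g(t)$ be the largest of the numbers $\langle t,x_i\rangle$ minus the second largest. The cone $W=\{g=0\}$ is the union of the walls between the Voronoi cells of the $x_i$.

Set $u_m=\max\{0,\log(m/2-1)\}$. Substitution in (4) shows that

$$2\Lambda(m)=\frac{m\,u_m}{\sinh u_m}\le m, \tag{17}$$

where the ratio $u/\sinh u$ is read as 1 at $u=0$.

**Lemma 7.** *If $a^2<2\Lambda(m)$, then $F_a<1$ on $W\setminus\{0\}$, and the origin is a strict local maximum of $F_a$.*

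*Proof.* We first show that $F_a\le1$ on $W$ when $a^2=2\Lambda(m)$. A component of $t$ orthogonal to $V_0$ only decreases $F_a$. So let $t$ maximize $F_a$ on $W\cap V_0$, where $\langle t,x_i\rangle=at_i$. If $t=0$, there is nothing to prove.

Otherwise, the largest coordinate of $t$ is attained on a set $U$ of size $k$, with $2\le k<m$. Small moves in either sense along a direction of $V_0$ that is constant on $U$ stay in $W$. By symmetry, the gradient of $\log F_a$ at $t$ is such a direction, so it vanishes. This says that

$$t_i+\frac am=\frac{a\,e^{at_i}}{\sum_je^{at_j}}\qquad\text{for all }i.$$

A line meets the graph of a strictly convex function at most twice, so $t$ has only two distinct coordinates. Hence $t=s(\mathbf 1_U-\alpha\mathbf 1)$ with $s>0$ and $\alpha=k/m$. If $\xi$ is Bernoulli with mean $\alpha$, then

$$\log F_a(t)=\log\mathbb E\,e^{as(\xi-\alpha)}-\tfrac12ms^2\alpha(1-\alpha). \tag{18}$$

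For $\alpha<1/2$ and $u=\log((1-\alpha)/\alpha)$, the Kearns–Saul inequality (Kearns & Saul, 1998; Berend & Kontorovich, 2013) states that for all real $\lambda$,

$$\log\mathbb E\,e^{\lambda(\xi-\alpha)}\le\frac{(1-2\alpha)\lambda^2}{4u}=\frac{\lambda^2}2\,\alpha(1-\alpha)\,\frac{\sinh u}u .$$

For $\alpha\ge1/2$ and $\lambda\ge0$, the final bound holds with $u=0$. Indeed, the second derivative of the left side is the variance of a Bernoulli variable with mean at least $\alpha$, and so is at most $\alpha(1-\alpha)$.

In both cases $u\le u_m$, because $k\ge2$. The function $\sinh u/u$ is increasing, so (17) makes (18) nonpositive.

Now let $a<a_0=\sqrt{2\Lambda(m)}$. For $t\in W\setminus\{0\}$,

$$F_a(t)=F_{a_0}(at/a_0)\,e^{-(1-a^2/a_0^2)|t|^2/2}<1.$$

At the origin the gradient of $F_a$ is zero. Its Hessian is $(a^2/m)P-I_d$, where $P$ is the projection onto $V_0$. This is negative definite by (17). ∎

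**Proof of the lower bounds in Theorem 3(a) and (b).** Given $z^2<\Lambda(m)$, choose $a$ with $2z^2<a^2<2\Lambda(m)$. Choose $r>0$ so that $F_a<1$ for $0<|t|\le r$. Choose $L>\max\{r,|x_1|+a\}$ so that $F_a<1$ for $|t|\ge L$.

The compact set $\{r\le|t|\le L,\ F_a\ge1\}$ misses $W$. For all small $\epsilon>0$, we therefore have $g>\epsilon$ on that set. Define

$$S_i=\{t:\ |t|\le L,\ \ \langle t,x_i-x_j\rangle\ge\epsilon\text{ for all }j\ne i\}.$$

These sets are compact, convex and disjoint, and none contains the origin. Every point of $\partial S$ has $|t|=L$ or $g(t)=\epsilon$. Hence $\max_{\partial S}F_a<1$.

The distance from $x_i$ to each hyperplane defining $S_i$ is $(a^2-\epsilon)/(\sqrt2a)$, which exceeds $z$ for small $\epsilon$. Thus $A_i=x_i+\kappa B$ satisfies (1) for small $\kappa$.

All $x_i$ have the same norm, so $p(t)/p(0)\to F_a(t)$ uniformly on compact sets as $\kappa\to0$. For small $\kappa$, it follows that $R_\partial<p(0)\le R$. This proves $z_*(d,K)^2\ge\Lambda(m)$.

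It remains to check that $\Lambda(K)\ge2\log(K/2)$. Put $y=K/2$. For $K\le4$, this is the inequality $y\ge2\log y$. For $K\ge5$, it is

$$\frac{\log(y-1)}{y-2}\ge\frac{\log y}{y-1},$$

which holds because $\log(1+t)/t$ is decreasing. ∎

The Hessian above is negative definite whenever $a^2<m$. For any $z^2<m/2$, take $2z^2<a^2<m$, $A_i=x_i+\kappa B$ and $S_i=x_i+(z+\kappa)B$. For small $\kappa$, this configuration has an unsafe local maximum near the origin. Excluding such maxima therefore cannot improve Theorem 1(b).

### B.2 The lower bound in Theorem 3(c)

We begin with two reductions.

**Reaching a prescribed level.** Fix $S$ with $0\notin S$, and let $A^\kappa$, $0<\kappa\le\kappa_1$, be rules with margin $z$. Suppose that:

- $p_\kappa(0)$ and $R_\partial(\kappa)$ are continuous in $\kappa$;
- $p_\kappa(0)$ increases strictly from 0;
- $R_\partial(\kappa)<p_\kappa(0)$ for every $\kappa$.

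Given $\delta<p_{\kappa_1}(0)$, solve $p_\kappa(0)=\delta$ and then increase $\kappa$ slightly. The resulting rule has $R_\partial\le\delta<R$.

**Adding dimensions.** Given a configuration with $R_\partial\le\delta<R$, take the product of each $A_i$ with $[-L,L]^j$ and of each $S_i$ with $[-L',L']^j$, where $L'\ge L+z$. This preserves the margin. For large $L$, the risk still exceeds $\delta$. On the old boundary faces, $p$ remains at most $\delta$. On the new faces, $p\le\Phi(L-L')\le\delta$ for large $L'$. Thus the level floor is nondecreasing in $d$.

**A constant lower bound.** In one dimension, take

$$S=\pm[\tfrac14,2],\qquad A^\kappa=\pm[\tfrac12,\tfrac12+\kappa],\qquad0<\kappa\le\tfrac14.$$

The margin is $1/4$. If $|\theta|\le1/4$, every accepted point is within distance one of $\theta$. So $p$ is even and strictly concave on this interval, and $p(\pm1/4)<p(0)$.

Accepted points are at least $5/4$ from $\pm2$ and at most $3/4$ from 0, so $p(\pm2)<p(0)$. Finally, $p_{1/4}(0)>0.16$. The two reductions give

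$$z_*(d,K,\delta)^2\ge1/16\qquad(d\ge1,\ K\ge2,\ \delta\le0.05). \tag{19}$$

**A growing lower bound.** Let $k$ be an integer with $\ell=\log k\ge10$, and put $D=\lceil4096\ell\rceil$. Draw $k$ independent uniform vectors from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a given pair has inner product above $1/32$ with probability at most $e^{-D/2048}\le k^{-2}$. Hence there are unit vectors $u_1,\dots,u_k\in\mathbb R^D$ with all pairwise inner products at most $1/32$.

Set $r=\sqrt\ell$ and $z=r/20$, and define

$$x_i=ru_i,\qquad S_i=x_i+2zB,\qquad A_i^\kappa=x_i+\kappa B\quad(0<\kappa\le z).$$

Since $|x_i-x_j|>r>4z$, this is a configuration with margin $z$, and $0\notin S$. With $\Psi(t)=\sum_ie^{-|t-x_i|^2/2}$,

$$p_\kappa(\theta)=(2\pi)^{-D/2}\int_{\kappa B}\Psi(\theta-y)\,dy. \tag{20}$$

If $|t|\le z$, then $|t-x_i|\le1.05r$ for all $i$, so $\Psi(t)\ge k^{0.44875}$.

Now let $|t|\ge0.85r$, and suppose that exactly $j$ indices satisfy $\langle u_i,t\rangle\ge|t|/4$. The sum of those $u_i$ has squared norm at least $j^2/16$ and at most $j+j^2/32$. Hence $j\le32$. For every other index,

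$$|t-x_i|^2\ge r^2+|t|^2-\tfrac12r|t|\ge1.2975\,r^2.$$

Since $\ell\ge10$, we obtain

$$\Psi(t)\le32+k^{0.35125}<k^{0.44875}.$$

If $\theta\in\partial S$ and $|y|\le z$, then $|\theta-y|\ge r-3z=0.85r$. So (20) gives $R_\partial(\kappa)<p_\kappa(0)$ for every $\kappa$.

The ball $zB$ contains a cube of side $2z/\sqrt D$, and $D\le4097\ell$. At $\kappa=z$, it follows that

$$p_z(0)\ge\Big(\frac{2z}{\sqrt{2\pi D}}\Big)^D\ge1605^{-4097\ell}>e^{-31000\ell}.$$

The two reductions now give $z_*(d,K,\delta)^2\ge\ell/400$ whenever $k\le K$, $4097\ell\le d$ and $31000\ell\le\log(1/\delta)$.

If $M\ge352000$, these conditions hold for $k=\lfloor e^{M/32000}\rfloor$, which has $\ell\ge\max\{10,M/64000\}$. For smaller $M$, use (19). ∎

## C Overlapping pieces and the finite certificate

### C.1 Proof of Theorem 4

Let $m=\min\{K,d+1\}$, and write $\sigma$ for the left side of (5).

**Sufficiency.** Suppose $R>R_\partial$, and apply Lemma 6. Put $t_i=w_i(1+|x_i|^2)$. Then $t_i\le1$ by (9), and $\sum_it_i\le d+1$ by the trace of (7). Since $|x_i|>z_i$,

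$$1=\sum_i\frac{t_i}{1+|x_i|^2}<\sum_i\frac{t_i}{1+z_i^2}\le\sigma.$$

The last step holds because, under the two constraints on the $t_i$, the sum is largest when $t_i=1$ for the $m$ smallest radii. Thus (5) implies $R=R_\partial$.

**Necessity.** Suppose $\sigma>1$, which forces $m\ge2$. For $i\le m$, put $w_i=1/(\sigma(1+z_i^2))$. Let $\omega=(\sqrt{w_1},\dots,\sqrt{w_m})$ and $v_i=e_i/\sqrt{w_i}-\omega$. These vectors lie in $\omega^\perp$, which we identify with a subspace of $\mathbb R^d$. They satisfy

$$\sum_iw_iv_i=0,\qquad \sum_iw_iv_iv_i^\top=I_m-\omega\omega^\top,\qquad |v_i|^2=\frac1{w_i}-1>z_i^2.$$

Choose $\lambda<1$ so that $x_i=\lambda v_i$ still satisfies $|x_i|>z_i$ for every $i$. The function $F$ defined in (8) has value 1, zero gradient and negative definite Hessian at the origin. It tends to zero at infinity.

We can therefore choose $0<r<\min_i(|x_i|-z_i)$ and $L>\max_i(|x_i|+z_i)$ so that $F<1$ on the spheres of radii $r$ and $L$. Let $S=\{r\le|t|\le L\}$.

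For $i\le m$, let $E_i$ be the closed ball centred at $x_i$ with volume $\kappa w_ie^{|x_i|^2/2}$. Let the other $E_i$ be empty, and take $A=\bigcup_iE_i$. For small $\kappa$, the balls are disjoint and $E_i+z_iB\subseteq S$.

As $\kappa\to0$, $p(t)/p(0)\to F(t)$ uniformly on compact sets. Hence $R_\partial<p(0)\le R$ for small $\kappa$. ∎

### C.2 Proof of Proposition 5

The lower bound holds because $V\subseteq\partial S$. For the upper bound, we may assume $\gamma(A)>0$. The function

$$\log p(\theta)+\tfrac12|\theta|^2=\log\int_Ae^{\langle\theta,y\rangle}\,d\gamma(y)$$

is convex by Hölder's inequality. Write $\theta\in\partial S$ as a convex combination $\sum_v\lambda_vv$ of the vertices of one polytope that contains it. Then

$$\log p(\theta)\le\sum_v\lambda_v\log p(v)+\frac12\sum_v\lambda_v|v-\theta|^2.$$

The mean $\theta$ minimizes $y\mapsto\sum_v\lambda_v|v-y|^2$. Taking $y$ to be the centre of the enclosing ball bounds the last sum by $\rho^2$, which proves (6).

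For boxes, each grid cell lies in a ball with $\rho^2\le(d-1)\Delta^2/4=2\epsilon$. There are $2dK$ facets, each with at most $(\lceil L/\Delta\rceil+1)^{d-1}$ grid points. Each value of $p$ is a sum of $K$ products of $d$ interval probabilities, and so takes $2dK$ evaluations of $\Phi$. This gives the count in Section 4. ∎
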